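# Using Heaps' and Zipf's laws to date manuscripts that have no close neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing theory for dating manuscripts by smoothing over resemblance distances requires some of those distances to be near 0, whereas in practice almost all are near 1. We ask why the method works nevertheless. For long manuscripts built from independent clauses of bounded length, we show that Heaps' law with exponent $\alpha$ places a ceiling of $2^{1-\alpha}-1$ on resemblance. Under continuity and identifiability conditions, the same law makes the exponential-kernel smoother consistent, for shingles of any order and corpora of subexponential size. For one-word shingles, in a Poisson model with smoothly changing Zipf frequencies, we prove consistency at every rate of corpus growth, and obtain a limit distribution for a range of bandwidths. In that model, if the number of dated manuscripts grows faster than the vocabulary of one manuscript, the smoother attains the best rate possible from the presence and absence of words. Its efficiency is an explicit function of $\alpha$ alone.

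## 1. Introduction

Feuerverger et al. [6, 7] estimate the date of a medieval charter by averaging the dates of other charters, with weights that decrease with Broder's [2] resemblance distance. They prove consistency in [7] by assuming that dates are asymptotically unbiased as distances shrink to 0, and that many dated manuscripts lie within a bandwidth of the undated one. Yet in their best-performing analysis the mean distance is 0.986 and the bandwidth is 0.0067. Why should a manuscript be dated correctly by documents that it hardly resembles, and how accurately can this be done?

Tilahun et al. [14] review the smoother and develop alternatives to it. Shade and Altmann [11] use Heaps' law to show that unequal lengths keep resemblance distance away from 0, and find empirically that this distance is nonetheless useful for separating periods. El Karoui [5] showed that high-dimensional noise which adds a constant to squared distances is harmless to Gaussian kernels, and we use the same cancellation. When the noise level varies, however, distance-based methods generally need correction (Chan and Hall [3]). Zavatone-Veth and Pehlevan [16] argue, for spherical data, that a kernel smoother remains biased even with exponentially many observations. We know of no previous rate of convergence or efficiency for resemblance smoothing as manuscripts lengthen.

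Our answer is that the power laws of vocabulary make correction unnecessary. Sections 2 and 3 establish this for shingles of all orders, and Section 4 relates it to the Latin charters. Section 5 treats one-word shingles in a Zipf model. There we derive a uniform version of the unbiasedness assumed in [7], and find the smoother's limit distribution and efficiency.

## 2. Shingles, resemblances and Heaps' law

Write $\mathcal S_k(\mathcal M)$ for the set of distinct strings of $k$ consecutive words, or *shingles* of order $k$, in a manuscript $\mathcal M$. Let $\mathcal M_0$ be the undated manuscript, and put $A=\mathcal S_k(\mathcal M_0)$ and $B=\mathcal S_k(\mathcal M)$. The resemblance of the two manuscripts is $R_k=|A\cap B|/|A\cup B|$, and their distance is $1-R_k$.

Each manuscript has a parameter $\theta=(t,u)$ in $\Theta=[0,1]\times[-\bar u,\bar u]$, where $t$ is its date and $u$ measures its size on a logarithmic scale. The parameter of $\mathcal M_0$ is an interior point $\theta_0=(t_0,0)$. Those of the dated manuscripts $\mathcal M_1,\ldots,\mathcal M_N$ are independent, with a positive, continuously differentiable density $f$ on $\Theta$. Given the parameters, manuscripts are independent. Limits are taken as a common length scale $n$ diverges, and $c,C$ denote generic positive constants.

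In this section and the next, a manuscript is a concatenation of $\lceil ne^u\rceil$ independent clauses. Each is drawn from a distribution, depending on $t$, on nonempty strings of at most $L$ words. Dependence within a clause is unrestricted. Let $V_k(t,\ell)$ be the expected number of distinct $k$-shingles in $\ell$ clauses, and put $V_k=V_k(t_0,n)$. By *Heaps' law* we mean that, for some $0<\alpha_k<1$,

$$V_k(t,2\ell)/V_k(t,\ell)\to2^{\alpha_k}\quad\text{as }\ell\to\infty,\text{ uniformly in }t.\tag{2.1}$$

This implies that $V_k(t,\ell)\to\infty$ uniformly.

Let $a_k(\theta)$ be the vector listing, for each shingle, the probability that it occurs in a manuscript with parameter $\theta$. Measure change in usage by

$$\chi_k(\theta)=\frac{\|a_k(\theta)-a_k(\theta_0)\|^2}{\|a_k(\theta)\|^2+\|a_k(\theta_0)\|^2},$$

the norm being Euclidean. Stolf et al. [13] use a related index in ecology. The next theorem shows that resemblance estimates a decreasing function of $\chi_k$.

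**Theorem 2.1.** *If (2.1) holds then for each $\eta>0$ there is $c>0$ such that, for all large $n$ and all values $\theta$ of the parameter of $\mathcal M$,*

$$P_\theta\left[\left|\frac{2R_k}{1+R_k}-(2-2^{\alpha_k})\{1-\chi_k(\theta)\}\right|>\eta\right]\le e^{-cV_k}.$$

Thus resemblance has the ceiling $\bar\rho_k=2^{1-\alpha_k}-1$, and reaches it at $\theta_0$.

Without Heaps' law the maximum can lie elsewhere. Suppose words in the two halves of a large finite dictionary occur independently, with respective probabilities $t$ and $1-t$. Then $2R_1/(1+R_1)$ is close to $tt_0+(1-t)(1-t_0)$. Unless $t_0=\frac12$, the best matches come from an end of the period.

To derive the theorem, let $B$ and $B'$ be the shingle sets of two independent manuscripts with parameter $\theta$ and $\ell$ clauses. Concatenating them creates at most $k-1$ further shingles, so

$$2V_k(t,\ell)-\|a_k(\theta)\|^2=E|B\cup B'|=V_k(t,2\ell)+O(1).$$

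Hence $\|a_k(\theta)\|^2\sim(2-2^{\alpha_k})E|B|$, uniformly in $\theta$. Since $E|A\cap B|=a_k(\theta)\cdot a_k(\theta_0)$,

$$\frac{2E|A\cap B|}{E|A|+E|B|}=(2-2^{\alpha_k})\{1-\chi_k(\theta)\}+o(1).\tag{2.2}$$

With its expectations removed, the left side is $2R_k/(1+R_k)$.

Now let $Y$ be any of $|A|$, $|B|$ and $|A\cup B|$. Changing one clause alters $Y$ by at most $L+k$, and whenever $Y\ge y$ there are at most $k\lceil y\rceil$ clauses whose values guarantee it. Under these conditions Talagrand's inequality ([9], Theorem 2.29) states that

$$P(Y\le y-z)\,P(Y\ge y)\le\exp\big[-z^2/\{4(L+k)^2k\lceil y\rceil\}\big].$$

Put $M=E|A|+E|B|\ge V_k$. The median of $Y$ is at most $2M$, so $Y$ differs from it by $z$ or more with probability at most $4\exp\{-cz^2/(M+z)\}$. The mean and median therefore differ by $O(M^{1/2})$. Consequently, for each $\eta>0$ we have $P(|Y-EY|>\eta M)\le e^{-cM}$ for some $c>0$ and all large $n$. With (2.2), this proves the theorem.

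## 3. Smoothing without close neighbours

Let $R_{kj}$ be the $k$th order resemblance of $\mathcal M_j$ to $\mathcal M_0$. With the exponential kernel, the estimator of [7] is

$$\hat t=\frac{\sum_jt_jK_j}{\sum_jK_j},\qquad K_j=\prod_{k=1}^r\exp\{-(1-R_{kj})/h_k\}.\tag{3.1}$$

We require that usage change continuously, and that it differ appreciably between distinct dates. Formally, for $1\le k\le r$ and every $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{|\theta-\theta_0|\le\delta}\chi_k(\theta)=0,\qquad\liminf_{n\to\infty}\inf_{|t-t_0|\ge\epsilon}\chi_k(\theta)>0.\tag{3.2}$$

Assume also that $N\to\infty$, and that (2.1) holds and $\log N=o(V_k)$ for each $k\le r$. Call these conditions $\mathrm C_1$. The Appendix verifies (2.1) and (3.2), for every $k$, in a Zipf model.

**Theorem 3.1.** *If $\mathrm C_1$ holds and $\min_kh_k\to0$ in probability, then $\hat t\to t_0$ in probability. The bandwidths may depend on the data, and some may be infinite.*

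To see this, fix $\epsilon>0$. Theorem 2.1 holds simultaneously for all $N$ dated manuscripts with probability tending to 1. By (3.2) there are therefore $\eta,p>0$ such that, with probability tending to 1, both of the following hold:

- every $j$ with $|t_j-t_0|\ge\epsilon$ has $R_{kj}\le\bar\rho_k-2\eta$ for all $k$;
- at least $pN$ indices $j$ have $R_{kj}\ge\bar\rho_k-\eta$ for all $k$.

The first group then carries a fraction at most $p^{-1}\exp(-\eta\sum_kh_k^{-1})$ of the weight, and the result follows.

The tail of the kernel is important. Under $\mathrm C_1$ all distances are bounded away from 0, with probability tending to 1. A compactly supported kernel with a shrinking bandwidth, as in the theory of [7], then gives every manuscript zero weight. For the kernel $(1+x^2)^{-\eta}$, mentioned in [14], the ratio of any two weights remains bounded whatever the bandwidths.

## 4. Bearing on the Latin manuscript data

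We use only published summaries of the data. Of the 506,678 pairs examined in [7], just 14, 7 and 4 had resemblance above 0.5 for $k=1,2$ and 3, respectively. A typical distance was about a hundred bandwidths or more. The computations there used the exponential kernel, so they fall in the regime of Section 3.

Section 5 identifies the natural scale of the bandwidth for $k=1$ as $\sigma V^{-1/2}$, where $V$ is the expected vocabulary of a manuscript and $\sigma$ depends only on $\alpha$. For a rough illustration, equating the ceiling to the reported mean resemblance, 0.083, gives $\alpha\approx0.885$ and $\sigma\approx0.13$. The median charter has 202 words [14]. For $V$ between 100 and 200, the scale is between 0.009 and 0.013, and the bandwidth selected in [7] was 0.009.

This comparison is not a test of the model. Nor do our results explain why $k=2$ performed best on these data.

## 5. Theoretical properties under Zipf's law

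### *5.1. The model, and the limit of resemblance*

Henceforth $r=1$, and we drop the subscript $k$. Let $z_1<z_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Mark them with independent copies $g_1,g_2,\ldots$ of a random function $g$ on $[0,1]$. Call the marked sequence the *dictionary*; it is independent of the manuscripts' parameters. Given the dictionary, word $w$ occurs in a manuscript a Poisson number of times, independently over words and manuscripts, with mean

$$x_w(\theta)=n\,e^{u+g_w(t)}z_w^{-1/\alpha},\qquad0<\alpha<1.\tag{5.1}$$

Thus each word has its own history, and since $z_w\sim w$, frequencies are of Zipf type. The model is a time-varying version of Karlin's [10] urn scheme, with weights constructed as in a compound random measure [8].

Assume that $g$ has four continuous derivatives, and that they and $g$ are bounded by a nonrandom constant. Assume that $Ee^{\alpha g(t)}=1$ for all $t$, so that the same range of vocabulary sizes is found at every date. Finally, suppose that $P\{g(t)\ne g(t_0)\}>0$ for $t\ne t_0$, that the parameters are distributed as in Section 2, and that $n,N\to\infty$. Let $\mathrm C_2$ denote the model together with these conditions.

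Put $V=\Gamma(1-\alpha)n^\alpha$ and $\nu(dx)=\alpha x^{-\alpha-1}dx/\Gamma(1-\alpha)$. All our explicit constants come from the identity

$$\int_0^\infty(1-e^{-cx})\,\nu(dx)=c^\alpha\tag{5.2}$$

and its first two derivatives in $c$.

Write $x_w=x_w(\theta_0)$ and $X_w=I(w\in A)$. Let $P^*$ be the law of $g$ reweighted by $e^{\alpha g(t_0)}$. By a change of variable, the pairs $(x_w,g_w)$ form a Poisson process with intensity $V\nu\times P^*$. For a function $H(X,x,g)$, define

$$\langle H\rangle=E^*\!\int\{(1-e^{-x})H(1,x,g)+e^{-x}H(0,x,g)\}\,\nu(dx).$$

If $\langle|H|+H^2\rangle<\infty$, Campbell's formula gives

$$E\sum_wH(X_w,x_w,g_w)=V\langle H\rangle,\qquad\operatorname{var}\sum_wH(X_w,x_w,g_w)=V\langle H^2\rangle.\tag{5.3}$$

In particular, $E|A|=V$. Such sums are jointly asymptotically Normal, being distributed as a finite-variance Lévy process at time $V$.

Note that $x_w(\theta)=x_we^{D_w}$, where $D_w$ is the value for word $w$ of $D=u+g(t)-g(t_0)$. The normalisation of $g$ implies that

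$$E^*e^{\alpha D}=e^{\alpha u},\qquad E^*g'(t_0)=0.\tag{5.4}$$

It also implies that $D$ is nondegenerate for $t\neq t_0$, since a constant value of $g(t)-g(t_0)$ would have to be 0.

Let $\mathcal F$ be the sigma-field generated by the dictionary and $A$. Put $a_w(\theta)=1-e^{-x_w(\theta)}$, and

$$U(\theta)=\sum_w\{X_w+(1-X_w)a_w\},\qquad\mu(\theta)=U^{-1}\sum_wX_wa_w,$$

$$v(\theta)=VU^{-2}\sum_w\{X_w+\mu^2(1-X_w)\}a_w(1-a_w).$$

Given $\mathcal F$, the means of $|A\cup B|$ and $|A\cap B|$ are $U$ and $\mu U$.

The functions $\mu$ and $v$ are smooth functions of four normalised sums $V^{-1}\sum_wH$. The summands, and their $\theta$-derivatives up to order four, are bounded by $CH_0$, where $H_0=X+(1-X)x$ and $\langle H_0+H_0^2\rangle<\infty$. By (5.3), each normalised sum and each of these derivatives is within $O_p(V^{-1/2})$ of its mean at any fixed $\theta$. By equicontinuity, convergence in probability is uniform on $\Theta$ for derivatives up to order three. Fourth derivatives are uniformly $O_p(1)$.

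From (5.2), the limit of $\mu$ is

$$\rho(\theta)=\frac{1+e^{\alpha u}}{E^*(1+e^D)^\alpha}-1.$$

Now $1+y^\alpha\le2^{1-\alpha}(1+y)^\alpha$, with equality only at $y=1$. By (5.4), $\rho$ therefore has its unique maximum, $\bar\rho=2^{1-\alpha}-1$, at $\theta_0$.

### *5.2. Asymptotic unbiasedness*

In an enormous corpus some manuscripts exceed the ceiling by chance, and it is not obvious that they have the right date. We show that they do. Let $T$ be the date of a random dated manuscript, and $\Delta=1-R$ its distance from $\mathcal M_0$.

**Theorem 5.1.** *Assume $\mathrm C_2$. For each $\epsilon>0$ there is $c>0$ such that, with probability tending to 1,*

$$P(|T-t_0|\ge\epsilon\mid\Delta\le\delta,\mathcal F)\le e^{-cV}\quad\text{for all }0\le\delta\le1-\bar\rho+c.\tag{5.5}$$

*Moreover, $\hat t\to t_0$ in probability whenever $h\to0$ in probability. This remains true if (3.1) is restricted to the $m$ nearest manuscripts, ties included, for any $m\geq1$. Both $h$ and $m$ may depend on the data.*

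No relation among $n$, $N$ and $h$ is needed. The idea of the proof is that, under Zipf's law, a manuscript of the wrong date behaves like an average of manuscripts of the right date and different lengths. Jensen's inequality then favours the right date.

To derive the theorem, define for $s\in(-\infty,\infty]$

$$F_s(y)=\log(1-e^{-y}+e^{-s-y}),\qquad G_s(y)=\log\{e^{-y}+e^{-s}(1-e^{-y})\}.$$

With the convention $\infty\cdot0=0$, put

$$\begin{aligned}\Lambda_n(\theta,s,s')&=V^{-1}\log E_\theta\big(e^{-s|A\setminus B|-s'|B\setminus A|}\mid\mathcal F\big)\\&=V^{-1}\sum_w\big[X_wF_s\{x_w(\theta)\}+(1-X_w)G_{s'}\{x_w(\theta)\}\big].\end{aligned}$$

For $s\ge-K$, where $K>0$, we have $|F_s(y)|\le K+|\log(1-e^{-y})|$ and $|G_s(y)|\le e^Ky$. So (5.3) applies, and $\Lambda_n$ converges in probability to $\Lambda(\theta,s,s')=E^*\phi(e^{\alpha D})$, where

$$\phi(\lambda^\alpha)=\int\{(1-e^{-x})F_s(\lambda x)+e^{-x}G_{s'}(\lambda x)\}\,\nu(dx).$$

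Convergence is uniform on $\Theta\times[-K,\infty]^2$. Indeed, $\Lambda$ is continuous there and $\Lambda_n$ is monotone in $s$ and $s'$. Also $|yF_s'(y)|$ and $|G_s'(y)|$ are bounded, so the $\theta$-gradient of each summand is at most $CH_0$.

Differentiating $\phi$, and substituting $y=\lambda x$, gives

$$\phi'(\lambda^\alpha)=\alpha^{-1}\int\{(1-e^{-y/\lambda})F_s'(y)+e^{-y/\lambda}G_{s'}'(y)\}\,y\,\nu(dy).$$

For $s,s'>0$ we have $F_s'>0>G_{s'}'$, so $\phi'$ is strictly decreasing. Jensen's inequality and (5.4) now yield

$$\Lambda\{(t,u),s,s'\}<\Lambda\{(t_0,u),s,s'\}\quad\text{for }t\ne t_0\text{ and }s,s'\in(0,\infty].\tag{5.6}$$

By a diagonal argument, choose events $\mathcal E_n\in\mathcal F$, with probabilities tending to 1, on which the uniform convergence above and the convergence $|A|/V\to1$ hold at deterministic rates. We may also require $\sum_wx_w\le n^2$ on $\mathcal E_n$. Until (5.5) is proved, probabilities are conditional on an outcome in $\mathcal E_n$.

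Suppose there is no $c$ for which (5.5) holds on $\mathcal E_n$ for all large $n$. Then, along a subsequence, there are outcomes in $\mathcal E_n$, thresholds $q_n\to q\in[\bar\rho,1]$, and parameters $\theta_n\to\theta=(t,u)$ with $t\ne t_0$, such that

$$P_{\theta_n}(R\ge q_n)\ge e^{-o(V)}P(R\ge q_n).$$

Put $\theta'=(t_0,u)$. The log-probability of a given set $B$ has $\theta$-gradient at most $C(|B|+\sum x_w)$. This is $O(n^2)$ when $R\ge q_n$, because then $|B|\le|A|/q_n$. Integrating over parameters within $n^{-2}$ of $\theta'$ gives $P(R\ge q_n)\ge cn^{-4}P_{\theta'}(R\ge q_n)$. Hence

$$P_{\theta_n}(R\ge q_n)\ge e^{-o(V)}P_{\theta'}(R\ge q_n).\tag{5.7}$$

The event $R\ge q_n$ is the same as

$$Y_n\equiv V^{-1}(|A\setminus B|+q_n|B\setminus A|)\le(1-q_n)|A|/V.$$

Let $\psi_\theta(s)=\Lambda(\theta,s,qs)+s(1-q)$ for $0\le s\le\infty$. Chernoff's bound gives

$$\limsup V^{-1}\log P_{\theta_n}(R\ge q_n)\le\min\psi_\theta.\tag{5.8}$$

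We claim also that

$$\liminf V^{-1}\log P_{\theta'}(R\ge q_n)\ge\min\psi_{\theta'}.\tag{5.9}$$

If $q=1$ this follows from $P_{\theta'}(B=A)=\exp\{V\Lambda_n(\theta',\infty,\infty)\}$. If $q<1$, note that $\Lambda(\theta',s,qs)$ is finite and differentiable for all real $s$. The Gärtner–Ellis theorem ([4], Theorem 2.3.6) then gives a large deviation principle for $Y_n$, with the Legendre transform as rate. Thus, for $0\le y<1-q$, the left side of (5.9) is at least

$$\inf_{s\ge0}\{\Lambda(\theta',s,qs)+sy\}.$$

This function of $y$ is concave and finite on $[0,\infty)$, and so is continuous at $1-q$. That proves (5.9).

Together, (5.7)–(5.9) give $\min\psi_\theta\ge\min\psi_{\theta'}$. If $\psi_{\theta'}$ has a minimiser in $(0,\infty]$, this contradicts (5.6). Otherwise $\min\psi_{\theta'}=0$. But the derivative of $\psi_\theta$ at 0 is $\{\rho(\theta)-q\}E^*(1+e^D)^\alpha<0$, so $\min\psi_\theta<0$, again a contradiction. This establishes (5.5).

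To deduce consistency, let $N(\delta)$ count the dated manuscripts within distance $\delta$, and let $N_\epsilon(\delta)$ count those among them with $|t_j-t_0|\ge\epsilon$. For any distribution function $F$ and its empirical version $F_N$, both $\sup F_N/F$ and $\sup_{F_N>0}F/F_N$ are bounded in probability, uniformly in $F$ and $N$ ([12], Chapter 10). Given $\mathcal F$, apply the second bound to the distances. Apply the first to the distances with the value 2 substituted whenever $|t_j-t_0|<\epsilon$. By (5.5),

$$N_\epsilon(\delta)/N(\delta)=O_p(e^{-cV})$$

uniformly over $\delta\le\delta_1=1-\bar\rho+c$ with $N(\delta)>0$.

On $[0,\delta_1]$ our weight function, truncated or not, is a mixture of indicators $I(\Delta\le\delta)$. So manuscripts within distance $\delta_1$ having $|t_j-t_0|\ge\epsilon$ carry a vanishing share of the weight. Finally, Chebyshev's inequality and the continuity of $\rho$ show that $N(\delta_1-c/2)\ge pN$, for some $p>0$, with probability tending to 1. The share of manuscripts beyond $\delta_1$ is then at most $p^{-1}e^{-c/(2h)}$, and truncation can only reduce it. This completes the proof.

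### *5.3. Bias, variance and limit distribution*

Measure the speed of linguistic change by $J(t)=E\{e^{\alpha g(t)}g'(t)^2\}$, and suppose $J=J(t_0)>0$. Define

$$\gamma=2^{-1-\alpha}\alpha(1-\alpha),\qquad\sigma^2=4^{-\alpha}(2^\alpha-1)\{1-4^{1-\alpha}(3^\alpha-2^\alpha)\},\qquad\kappa=\frac{\sigma^2}{Vh^2},$$

$$\tau^2=\frac{2^\alpha-(2^\alpha-1)(4/3)^{2-\alpha}}{\alpha(1-\alpha)J},\qquad b=\frac1{\gamma J}\,\frac{d}{dt}\log\frac{f(t,0)}{J(t)^{3/4}}\bigg|_{t=t_0}.$$

**Theorem 5.2.** *Assume $\mathrm C_2$ and $J>0$. Let $h$ be nonrandom, with $h\to0$, $hV^{3/5}\to\infty$ and $Nhe^{-3\kappa}\to\infty$. Then*

$$\hat t-t_0=\frac{\tau}{V^{1/2}}\,Z_1+\{b+o_p(1)\}\,h+\left\{\frac{e^\kappa}{8\pi f(\theta_0)J^{1/2}N}\right\}^{1/2}Z_2,\tag{5.10}$$

*where $(Z_1,Z_2)$ converges in law to a pair of independent standard Normal variables.*

The first term comes from the dictionary and the undated manuscript. The others differ from the orders stated in [7] for small distances. Bias is of order $h$ instead of $h^2$, and the variance due to the corpus is of order $e^\kappa/N$ instead of $1/(Nh)$. The bias points towards well-populated dates, an effect noticed in [7], and towards periods of slow change.

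To derive the theorem we begin with the shape of $\rho$ at its maximum. We have

$$(1+e^D)^\alpha=2^\alpha e^{\alpha D/2}\cosh^\alpha(D/2),\qquad\cosh^\alpha(D/2)=\cosh(\alpha D/2)+\tfrac18\alpha(1-\alpha)D^2+O(D^4).$$

Write $G=g(t)-g(t_0)$ and $s=t-t_0$. Then, up to fourth-order terms, $\bar\rho-\rho=\frac12\gamma E^*\{(u+G)^2e^{\alpha G/2}\}$. By (5.4), $E^*e^{\alpha G/2}=1+O(s^2)$ and $E^*(Ge^{\alpha G/2})=O(|s|^3)$. Expanding the remaining term gives

$$\bar\rho-\rho(\theta)=\tfrac12\gamma\{u^2+Js^2+\tfrac12J'(t_0)s^3\}+O(|\theta-\theta_0|^4).\tag{5.11}$$

Next we show that for $0<\lambda=o(V)$, with probability tending to 1 and uniformly in $\theta$,

$$\log E_\theta(e^{\lambda R}\mid\mathcal F)=\lambda\mu(\theta)+\frac{\lambda^2v(\theta)}{2V}+O\left(\frac\lambda V+\frac{\lambda^3}{V^2}\right).\tag{5.12}$$

Condition on $\mathcal F$. We may suppose that $|A|\ge V/2$ and $U\le CV$. Let $\xi$ and $\eta$ be the centred versions of $|A\cap B|$ and $|B\setminus A|$. Then

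$$R=\mu+Y+Y',\qquad Y=\frac{\xi-\mu\eta}U,\qquad Y'=-\frac{Y\eta}{U+\eta}.$$

The variable $Y$ is a sum of independent centred indicators with coefficients $O(1/V)$, and $\sum a_w\le CV$. Termwise expansion gives $\log Ee^{\lambda Y}=\lambda^2v/(2V)+O(\lambda^3/V^2)$.

Let $\tilde E$ denote expectation under the law tilted by $e^{\lambda Y}$. The indicators remain independent, and their probabilities change by factors $1+O(\lambda/V)$. So under this law $\xi$ and $\eta$ have means $O(\lambda)$ and variances $O(V)$. Since $U+\eta\ge V/2$ and $Y+Y'=(\xi-\mu\eta)/(U+\eta)$,

$$V|Y'|\le C\min\{(|\xi|+|\eta|)^2/V,\ |\xi|+|\eta|\}\le C(Q+\lambda^2/V),$$

where $Q=\min(\Xi^2/V,\Xi)$ and $\Xi=|\xi-\tilde E\xi|+|\eta-\tilde E\eta|$. Bernstein's inequality gives $\tilde P(Q>y)\le4e^{-cy}$. Therefore

$$|\log\tilde Ee^{\lambda Y'}|\le\log\tilde Ee^{\lambda|Y'|}=O(\lambda/V+\lambda^3/V^2),$$

which proves (5.12).

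Put $\beta=1/(Vh)$, $\delta_n=V^{-1/2}+\beta$ and $\epsilon_n=\beta+\beta^2/h$. The condition $hV^{3/5}\to\infty$ implies that

$$\delta_n^2=o\{\min(h,V^{-1/2})\},\qquad\epsilon_n\to0,\qquad h^{1/2}\epsilon_n=o(V^{-1/2}).$$

For $p=1,2,3$ let $\mu_p=\mu+p\beta v/2$. Then (5.12) reads

$$E_\theta(e^{pR/h}\mid\mathcal F)=\exp\{p\mu_p(\theta)/h+O(\epsilon_n)\}.\tag{5.13}$$

Each $\mu_p$ converges to $\rho$ uniformly with three derivatives. By (5.11), with probability tending to 1 it has a unique maximiser $\tilde\theta_p=(\tilde t_p,\tilde u_p)$, and

$$\mu_p(\theta)\le\mu_p(\tilde\theta_p)-c|\theta-\tilde\theta_p|^2\quad\text{on }\Theta.\tag{5.14}$$

The gradient and Hessian of $\mu_p$ at $\theta_0$ are within $O_p(\delta_n)$ of $0$ and $-\gamma\operatorname{diag}(J,1)$, respectively. Hence $\tilde\theta_p-\theta_0=O_p(\delta_n)$ and $\mu_p(\tilde\theta_p)-\mu_p(\theta_0)=o_p(h)$. Also

$$\tilde t_1-t_0=(\gamma J)^{-1}\partial_t\mu_1(\theta_0)+O_p(\delta_n^2).$$

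At $\theta_0$, the $t$-derivative of each normalised sum defining $\mu$ and $v$ has the form $V^{-1}\sum H(X_w,x_w)g_w'(t_0)$. By (5.3) and (5.4) it has mean zero and is $O_p(V^{-1/2})$. Thus $\beta\,\partial_tv(\theta_0)=o_p(V^{-1/2})$. For the same reason we may replace $\mu$ by $\bar\rho$, and $U$ by $2^\alpha V$, in

$$\partial_t\mu(\theta_0)=U^{-1}\sum_w\{X_w-\mu(1-X_w)\}x_we^{-x_w}g_w'(t_0).$$

We obtain

$$\tilde t_1-t_0=\frac2{\alpha(1-\alpha)JV}\sum_w\{X_w-\bar\rho(1-X_w)\}x_we^{-x_w}g_w'(t_0)+o_p(V^{-1/2}).\tag{5.15}$$

The sum has mean zero and variance $VJ\alpha(1-\alpha)\{2^{\alpha-2}-(1-\bar\rho^2)3^{\alpha-2}\}$. Since $1-\bar\rho^2=4^{1-\alpha}(2^\alpha-1)$, the limit law of $V^{1/2}(\tilde t_1-t_0)$ is $\mathrm N(0,\tau^2)$. Similarly, $v(\theta_0)$ is within $O_p(V^{-1/2})$ of

$$4^{-\alpha}\int\{1-(1-\bar\rho^2)e^{-x}\}e^{-x}(1-e^{-x})\,\nu(dx)=\sigma^2.$$

It follows that $\beta v(\theta_0)/h=\kappa+o_p(1)$.

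We now integrate over $\theta$. Rescale the weight as $W=\exp[\{R-\mu_1(\theta_0)\}/h]$, and substitute $\theta=\tilde\theta_p+h^{1/2}y$ in (5.13), using (5.14) for domination. For $i\ge0$ and any $\mathcal F$-measurable $t^*=t_0+o_p(h^{1/2})$, this gives

$$E(|T-t^*|^iW^p\mid\mathcal F)=\{1+o_p(1)\}\,e^{p(p-1)\kappa/2}\,\frac{2\pi hf(\theta_0)}{p\gamma J^{1/2}}\left(\frac h{p\gamma J}\right)^{i/2}E|Z|^i,\tag{5.16}$$

where $Z$ is standard Normal.

Let $\bar t=E(TW\mid\mathcal F)/E(W\mid\mathcal F)$. Discarding the remainder in (5.13) changes $\bar t-\tilde t_1$ by $O_p(h^{1/2}\epsilon_n)$. By (5.14), the region $|y|>h^{-1/20}$ contributes an exponentially small amount. Elsewhere, Taylor expansion and (5.11) show that $fe^{\mu_1/h}$ is proportional to

$$e^{-y^{\mathsf T}\Omega_ny/2}\Big[1+h^{1/2}\big\{y\cdot\nabla\log f(\theta_0)-\tfrac14\gamma J'(t_0)y_1^3\big\}+o_p(h^{1/2})(1+|y|^6)\Big],$$

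where $\Omega_n\to\gamma\operatorname{diag}(J,1)$ in probability. The leading term is even in $y$. The second and fourth Normal moments therefore give

$$\bar t=\tilde t_1+bh+o_p(h+V^{-1/2}).$$

With (5.15), this supplies the first two terms of (5.10), with $Z_1$ measurable in $\mathcal F$.

Finally, $\hat t-\bar t=\sum(t_j-\bar t)W_j/\sum W_j$. Given $\mathcal F$, the terms of the numerator are independent, identically distributed and centred. Apply (5.16) with $t^*=\bar t$. The relative variance of the denominator is $O_p\{e^\kappa/(Nh)\}$, and the Lyapunov third-moment ratio of the numerator is $O_p[\{e^{3\kappa}/(Nh)\}^{1/2}]$. Both tend to 0. Furthermore,

$$\frac{E\{(T-\bar t)^2W^2\mid\mathcal F\}}{\{E(W\mid\mathcal F)\}^2}=\frac{\{1+o_p(1)\}\,e^\kappa}{8\pi f(\theta_0)J^{1/2}}.$$

The conditional central limit theorem gives the last term of (5.10), and the asymptotic independence of $Z_1$ and $Z_2$.

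### *5.4. Efficiency*

We compare the smoother with an oracle who knows the entire dictionary and sees which words occur in $\mathcal M_0$. Estimators that use word counts are outside this comparison. Let $\zeta$ be the Riemann zeta function, and put $\tau_0^{-2}=\alpha(1-\alpha)\zeta(2-\alpha)J$.

**Theorem 5.3.** *Assume $\mathrm C_2$, $J>0$ and $N/V\to\infty$, and take $h=\{V\log\min(V,N/V)\}^{-1/2}$. If $\mathcal M_0$ has parameter $(t,u)=\theta_0+V^{-1/2}y$, for any fixed $y$, then $V^{1/2}(\hat t-t)$ converges in law to $\mathrm N(0,\tau^2)$. On the other hand, any estimator $\check t$ based on $A$, the dated manuscripts and the dictionary satisfies*

$$\sup_{C>0}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le CV^{-1/2}}E_\theta\,\omega(V^{1/2}|\check t-t|)\ge E\,\omega(\tau_0|Z|)$$

*for every continuous nondecreasing loss $\omega\ge0$, where $\theta=(t,u)$ is the parameter of $\mathcal M_0$.*

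The smoother therefore has the optimal rate, $n^{-\alpha/2}$. Its efficiency, averaged over the dictionary, is

$$\frac{\tau_0^2}{\tau^2}=\frac1{\zeta(2-\alpha)\{2^\alpha-(2^\alpha-1)(4/3)^{2-\alpha}\}}.$$

This equals 0.58, 0.49 and 0.31 for $\alpha=\frac14,\frac12$ and $\frac34$, whatever the laws of the dates and word histories within $\mathrm C_2$. It is attained once $N/V\to\infty$, although distances near 0 do not appear until $N$ is exponentially large in $V$.

To derive the theorem, note that $\sigma^2\le\frac14$, so that $e^\kappa\le(N/V)^{1/4}$. Theorem 5.2 therefore applies, and the last two terms of (5.10) are $o_p(V^{-1/2})$. Thus (5.15) holds with $\hat t$ in place of $\tilde t_1$.

The law of the dictionary and the dated manuscripts does not involve the parameter of $\mathcal M_0$. The log-likelihood for that parameter is

$$\sum_w\{X_w\log a_w(\theta)-(1-X_w)x_w(\theta)\}.$$

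The first three derivatives of each summand are bounded by $CH_0$. At $\theta_0$ the score is

$$\sum_w\left\{\frac{X_wx_w}{e^{x_w}-1}-(1-X_w)x_w\right\}\big(g_w'(t_0),1\big).$$

By (5.3) and (5.4), it has mean zero and covariance $V\mathcal I\operatorname{diag}(J,1)$, where

$$\mathcal I=\int\frac{x^2}{e^x-1}\,\nu(dx)=\sum_{j\ge1}\alpha(1-\alpha)j^{\alpha-2}=\alpha(1-\alpha)\zeta(2-\alpha).$$

The Hessian divided by $V$ converges to $-\mathcal I\operatorname{diag}(J,1)$, by (5.3) and the information identity for each word. Third derivatives are $O_p(V)$. The experiment is therefore locally asymptotically Normal, with information $\tau_0^{-2}$ for $t$. The stated lower bound is the Hájek–Le Cam minimax theorem for such experiments ([15], Theorem 3.11.5).

Lastly, the covariance of the sum in (5.15) with the score is

$$V(1+\bar\rho)\int x^2e^{-2x}\,\nu(dx)\,(J,0)=\tfrac12V\alpha(1-\alpha)\,(J,0).$$

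By Le Cam's third lemma, the limit law of $V^{1/2}(\hat t-t_0)$ under $\theta_0+V^{-1/2}y$ is $\mathrm N(y_1,\tau^2)$, as required.

## Appendix A: Shingles of higher order under Zipf's law

Take a dictionary satisfying $\mathrm C_2$. In the model of Section 2, let clauses be single words with probabilities $p_w(t)=e^{g_w(t)}z_w^{-1/\alpha}/M(t)$. The normalising sum $M(t)$ is almost surely finite, positive and continuous. We show that, for almost every dictionary, (2.1) and (3.2) hold for all $k$, with $\alpha_k=\alpha$.

For a shingle $S=(w_1,\ldots,w_k)$ put $p_S=\prod_ip_{w_i}(t)$. Let $a_S$ be the probability that $S$ occurs among $\ell$ words. Then

$$a_S\sim1-e^{-\ell p_S}\quad\text{as }\ell\to\infty,\text{ uniformly in }S\text{ and }t.\tag{A.1}$$

For $p_S>\ell^{-1/2}$ both sides tend to 1, as is seen by considering disjoint blocks. Otherwise put $\lambda=(\ell-k+1)p_S$. Theorem 1 of Arratia et al. [1] gives

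$$|a_S-(1-e^{-\lambda})|\le(b_1+b_2)(1-e^{-\lambda})/\lambda.$$

Here $b_1\le2k\lambda p_S$, and $b_2$ is the expected number of ordered pairs of distinct overlapping occurrences of $S$. If occurrences can overlap at shift $d$, then $S$ lies within $k$ repetitions of its last $d$ words. Those $d$ words therefore have probability at most $p_S^{1/k}$. So $b_2\le2k\lambda p_S^{1/k}$, and (A.1) follows.

Next let $\varphi(g_1,\ldots,g_k)$ range over a family that is uniformly Lipschitz in the supremum norm, and bounded away from 0 and $\infty$. Almost surely, uniformly over the family,

$$\sum_S\Big[1-\exp\big\{-\ell\,\varphi(g_{w_1},\ldots,g_{w_k})(z_{w_1}\cdots z_{w_k})^{-1/\alpha}\big\}\Big]\sim C_k\,\ell^\alpha(\log\ell)^{k-1}E\varphi^\alpha,\tag{A.2}$$

where $C_k=\Gamma(1-\alpha)\alpha^{k-1}/(k-1)!$ and the expectation is over $k$ independent copies of $g$.

To see this, use the Arzelà–Ascoli theorem to divide the possible histories into finitely many cells of small diameter. A cell of probability $q>0$ contains asymptotically $qy$ words with $z_w\le y$. Given cells of positive probabilities $q_1,\ldots,q_k$, let $\mathcal N_k(y)$ count the shingles with $i$th word in the $i$th cell and $\prod z_{w_i}\le y$. Then $\mathcal N_k(y)=\sum_w\mathcal N_{k-1}(y/z_w)$, the sum being over the last cell. Induction and partial summation give

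$$\mathcal N_k(y)\sim q_1\cdots q_k\,y(\log y)^{k-1}/(k-1)!.$$

For constant $\varphi$, the contribution of these shingles to (A.2) is

$$\int_0^\infty\mathcal N_k\{(\ell\varphi/x)^\alpha\}e^{-x}\,dx\sim\Gamma(1-\alpha)\,\mathcal N_k\{(\ell\varphi)^\alpha\}.$$

Bounding $\varphi$ above and below on each product of cells, and refining the partition, proves (A.2).

Now put $\varphi_\theta=e^uM(t)^{-k}\exp\sum_ig_i(t)$. Results (A.1) and (A.2) give (2.1) directly. Applying (A.2) also to $2\varphi_\theta$ and $\varphi_\theta+\varphi_{\theta_0}$, we find that, uniformly in $\theta$,

$$1-\chi_k(\theta)\to\frac{2E\{\varphi_\theta^\alpha+\varphi_{\theta_0}^\alpha-(\varphi_\theta+\varphi_{\theta_0})^\alpha\}}{(2-2^\alpha)\,E(\varphi_\theta^\alpha+\varphi_{\theta_0}^\alpha)}.$$

The limit is continuous. By strict concavity it is at most 1, with equality exactly when $\varphi_\theta=\varphi_{\theta_0}$ almost surely. That requires $g(t)-g(t_0)$ to be degenerate, and hence $\theta=\theta_0$. This proves (3.2).
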